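\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Td}{{\mathbb T^d}}
\newcommand{\e}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\osc}{\operatorname{osc}}

\title{\bf Mean field systems with multivalued nonlinearities: exact turnpike on the torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the second order mean field game system on the torus, with a convex Lipschitz Hamiltonian and a local coupling. Suppose that a reference solution lies uniformly inside a corner of the Hamiltonian, or inside a jump of the coupling, and that the other nonlinearity is strictly monotone at this solution, with a modulus whose logarithm is integrable. We prove that every solution with bounded terminal cost then has exactly the reference density and value gradient, outside two time layers whose length depends neither on the horizon nor on the initial distribution. For players who move at no cost with velocities in $aU$, $U$ a convex body, and for a smooth coupling with positive derivative plus a potential $V$, we find the threshold. The exact turnpike property holds if $a$ exceeds a Cheeger type constant $a_*(V)$ and, for almost every $V$ with respect to a Gaussian measure, only then. Above the threshold, the energy left at time $s$ before arrival is $O(s^3)$, and this order is exact for $d\le2$.\smallskip\\
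{\bf Keywords:} mean field game, Fokker--Planck equation, turnpike, finite time extinction, free boundary.\\
{\bf MSC Codes:} 35Q89, 49N80, 35B40, 47H05.
\end{abstract}

\section{Introduction}\label{s1}

The subject of this paper is the behaviour for large $T$ of the mean field game system
\begin{equation}\label{mfg}
\begin{array}{ll}
\rho_t-\nu\Delta\rho+\dv(\rho u)=0,& u\in H_q(t,x,\nabla p),\\[1mm]
p_t+\nu\Delta p+H(t,x,\nabla p)=\eta,\quad& \eta\in F(t,x,\rho),
\end{array}
\end{equation}
in $Q_T=(0,T)\times\Td$, usually completed by $\rho(0)=\rho_0$ and $p(T)=-G$. Here $\nu>0$, $H$ is convex and Lipschitz in $q$, $H_q$ is its subdifferential, and the coupling $F$ may be multivalued.

In the underlying game, a player steers the process $dX_t=u_t\,dt+\sqrt{2\nu}\,dW_t$ so as to minimize
\[
\mathbb E\int_0^T\big(L(t,X_t,u_t)+\eta(t,X_t)\big)dt+\mathbb E\,G(X_T),
\]
where $L$ is the conjugate of $H$. The value function is $-p$, and $\rho$ is the density of the players at equilibrium. The Lipschitz condition on $H$ means that the admissible velocities are bounded. The model goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}.

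Nondifferentiable Hamiltonians were treated by Ducasse, Mazanti and Santambrogio \cite{DMS} and by Osborne and Smears \cite{OS1,OS2}. Barbu \cite{B} studied the system on $\R^d$ with both $H_q$ and $F$ multivalued. He singled out two examples: couplings with jumps, and the Hamiltonian $H=a|q|$, for which \eqref{mfg} is a free boundary problem governed by the set $\{\nabla p=0\}$. These works concern existence, uniqueness and approximation. We ask what the multivalued terms do to the equilibria.

For smooth monotone systems, solutions remain exponentially close to a stationary one for most of the time. This {\it turnpike property} is due to Cardaliaguet, Lasry, Lions and Porretta \cite{CLLP}. It was extended to the master equation in \cite{CP} and to mildly non-monotone couplings in \cite{CiP}; see \cite{GKM,Ka} for recent work and \cite{TZ} for a survey. All these results are asymptotic. We show that in both of Barbu's examples the turnpike can be reached {\it exactly}, although the noise is nondegenerate.

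For instance, let $H=a|q|$ and $F=\rho^\gamma$ with $a,\gamma>0$, and let $G$ be bounded. Theorem \ref{t1} gives a time $\tau$, independent of $T$ and $\rho_0$, such that
\[
\rho\equiv1,\qquad \nabla p\equiv0\qquad\mbox{on }[\tau,T-\tau]\times\Td .
\]
So the set $\{\nabla p=0\}$ fills the whole state space after a bounded time. As a consequence, for regular initial data the equilibrium does not depend at all on the horizon or on the terminal cost until time $T-\tau$ (Corollary \ref{c1}).

When the coupling depends on $x$, the outcome depends on the speed limit $a$. Theorem \ref{t2} identifies the critical speed for smooth couplings with $F_r>0$, in every dimension. Above it the turnpike is exact. Below it the set $\{\nabla p=0\}$ never contains a time slab and, for almost every potential, the exact turnpike property fails. Theorem \ref{t3} gives the rate of arrival. To our knowledge, these are the first results on exact turnpikes for diffusive mean field games.

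In optimal control, the closest results are the most rapid approach paths of Spence and Starrett \cite{SS} and the finite time turnpikes of Gugat, Schuster and Zuazua \cite{GSZ}, which are enforced by a nonsmooth tracking cost. A jump of $F$ is the analogue of such a cost. In the example above, by contrast, the cost is smooth in the state.

The proof of Theorem \ref{t1} combines the Lasry--Lions identity with the energy method for extinction, known for instance from the total variation flow \cite{ACDM,ADS}. The converse is harder, because below the threshold the stationary solution may have an irregular free boundary and there is no explicit linearized system. We construct one from the almost everywhere differentiability of Lipschitz maps, an idea used by Mignot \cite{M} for variational inequalities. We identify the limit by Minty's device and then show that it is analytic in time. Theorem \ref{t3} rests on an almost monotone quotient, in the spirit of Berryman and Holland \cite{BH}.

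\bigskip\noindent{\bf Notation.} We write $\Td=\R^d/\mathbb Z^d$, and an integral without a domain is taken over $\Td$. The norm of $L^r=L^r(\Td)$ is $|\cdot|_r$, the scalar product of $L^2$ is $(\cdot,\cdot)$, and $H^k$ are the Sobolev spaces on $\Td$. The set of probability densities is $\mathcal P$, and $\osc w=\sup w-\inf w$. For an interval $I$, $\|\cdot\|_I$ is the norm of $L^2(I;L^2)$. The positive constants $c,C$ may change from line to line.

\section{The controlled Fokker--Planck equation and its dual}\label{s2}

This section collects the standard facts that we need. Parabolic equations are understood in the variational sense: the unknown belongs to $L^2(\delta,T;H^1)\cap H^1(\delta,T;H^{-1})$ for every $\delta>0$. We call $\rho_0\in\mathcal P$ {\it regular} if $\rho_0$ and $1/\rho_0$ are bounded. When a regular initial value is prescribed, we take $\delta=0$.

\begin{proposition}\label{p1}
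Let $b$ be a measurable vector field with $|b|\le K$. The constants below depend only on $d,\nu,K$ and on the quantities indicated.
\begin{itemize}
\item[\rm(a)] If $\rho(t)\in\mathcal P$ and $\rho_t-\nu\Delta\rho+\dv(b\rho)=0$, then for $t,t'\ge\delta$
\[
C_\delta^{-1}\le\rho(t,x)\le C_\delta,\quad |\rho(t,x)-\rho(t',x')|\le C_\delta\big(|x-x'|^{1/2}+|t-t'|^{1/4}\big).
\]
If $\rho(0)$ is regular, the first estimate holds on $[0,T]$, with a constant depending on the bounds for $\rho(0)$.
\item[\rm(b)] If $w_t+\nu\Delta w+b\cdot\nabla w=g$ on $(t_0,T)$, then
\[
\|\nabla w(t)\|_{C^{1/2}}\le C\big(\osc w(T)+\|g\|_{L^\infty}\big),\qquad t_0\le t\le T-1.
\]
\item[\rm(c)] If $w$ solves the same equation and $w(T)=0$, then
\[
\|w_t\|_{(t_0,T)}+\|w\|_{L^2(t_0,T;H^2)}+|w(t_0)|_2\le C_T\|g\|_{(t_0,T)}.
\]
\item[\rm(d)] If $b=b(x)$, then $(\mu,w)\mapsto\mu+\nu\Delta w+b\cdot\nabla w$ is an isomorphism of $\R\times\{w\in H^2;\int w=0\}$ onto $L^2$, whose inverse has norm at most $C$.
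\end{itemize}
\end{proposition}

\begin{proof}
On bounded time intervals the fundamental solution satisfies two-sided Gaussian bounds \cite{Ar}. After periodization, these give the bounds on $\rho$ in (a). The H\"older estimate follows from Duhamel's formula, since $b\rho$ is bounded.

The lower bound on the kernel also gives $\osc w(t)\le(1-c)\osc w(t+1)+2\|g\|_{L^\infty}$. This bounds $\osc w(t)$ independently of $T$, and (b) follows from the interior $W^{2,1}_r$ estimates with $r$ large \cite{LSU}. For (c), multiply the equation by $w-\Delta w$ and use Gronwall's lemma.

For (d), let $\varrho$ be the invariant density of the drift $b$, which obeys the bounds in (a). If $g$ is the image of $(\mu,w)$, then $\mu=\int g\varrho$ and $\nu\int\varrho|\nabla w|^2=\int\varrho(\mu-g)w$. Hence $|\mu|+\|w\|_{H^2}\le C|g|_2$, and the Fredholm alternative applies.
\end{proof}

The next identity is due to Lasry and Lions \cite{LL}.

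\begin{lemma}\label{l1}
Let $(\rho_i,p_i,u_i,\eta_i)$, $i=1,2$, satisfy the two equations in \eqref{mfg}, with $\rho_i(t)\in\mathcal P$, $u_i\in H_q(\cdot,\nabla p_i)$ and arbitrary $\eta_i\in L^2_{\rm loc}((0,T];L^2)$. Put $\sigma=\rho_1-\rho_2$ and $w=p_1-p_2$. Then
\begin{equation}\label{LL}
\begin{split}
\frac d{dt}(\sigma,w)=(\sigma,\eta_1-\eta_2)&+\int\rho_2\big[H(\nabla p_1)-H(\nabla p_2)-u_2\cdot\nabla w\big]\\
&+\int\rho_1\big[H(\nabla p_2)-H(\nabla p_1)+u_1\cdot\nabla w\big],
\end{split}
\end{equation}
and both brackets are nonnegative.
\end{lemma}

\begin{proof}
Test the equation for $\sigma$ with $w$ and the equation for $w$ with $\sigma$, and add. The brackets are nonnegative by convexity.
\end{proof}

Since $\int\sigma=0$, adding a function of $t$ to $w$ does not change $(\sigma,w)$. We shall also use the following implication, valid for Lipschitz functions $\theta(t)$ with compact support in an open interval $I$:
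\begin{equation}\label{cacc}
\frac d{dt}(\sigma,w)\ge c\,|\sigma|_2^2\ \mbox{ on }I\quad\Longrightarrow\quad\|\theta\sigma\|_I\le\frac2c\,\|\theta'w\|_I .
\end{equation}
To prove it, multiply by $\theta^2$ and integrate by parts.

\begin{proposition}\label{p2}
Let $H=H(q)$ be convex and Lipschitz. Let the coupling be $F(x,r)+V(x)$, where $F\in C^\infty(\Td\times(0,\infty))$, $F_r>0$ and $V\in L^\infty$.
\begin{itemize}
\item[\rm(a)] For regular $\rho_0$ and $p(T)\in C^1$, system \eqref{mfg} has a solution.
\item[\rm(b)] There is a stationary solution $\rho=\bar\rho(x)\in\mathcal P$, $p=\bar p(x)+\lambda t$, $u=\bar u(x)$, with $\bar p\in H^2\cap C^1$ and $\int\bar p=0$. The triple $S(V)=(\bar\rho,\bar p,\lambda)$ is unique, and
\begin{equation}\label{lip}
\|S(V_1)-S(V_2)\|_{L^2\times H^2\times\R}\le C|V_1-V_2|_2 .
\end{equation}
\item[\rm(c)] Every solution has $\rho_t\in L^2_{\rm loc}(0,T;L^2)$ and $p_t\in L^2_{\rm loc}(0,T;H^2)$.
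\end{itemize}
\end{proposition}

\begin{proof}
Assume first that $H$ is smooth. Given $\varrho\in L^2(Q_T)$ with $C^{-1}\le\varrho\le C$, solve the second equation with $\eta=F(x,\varrho)+V$, and then solve the first one. With $C$ taken from Proposition \ref{p1}(a), this defines a continuous compact map of a closed convex set into itself, and Schauder's theorem applies.

For general $H$, mollify. Along a subsequence, $\rho_n$ and $\nabla p_n$ converge strongly in $L^2(Q_T)$ and $u_n$ converges weakly$^*$. So the equations and the subgradient inequality pass to the limit (compare \cite{OS2}). The stationary problem is solved in the same way, using Proposition \ref{p1}(d).

For two stationary solutions the left side of \eqref{LL} vanishes. Hence $|\bar\rho_1-\bar\rho_2|_2\le C|V_1-V_2|_2$. Moreover, $H(\nabla\bar p_1)-H(\nabla\bar p_2)=b\cdot\nabla(\bar p_1-\bar p_2)$ with $b$ bounded, so Proposition \ref{p1}(d) gives \eqref{lip}.

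For (c), let $D_hf=f(\cdot+h)-f$. Apply \eqref{LL} and \eqref{cacc} to the solution and its time translate. Since $p_t\in L^2_{\rm loc}$, we get $\|\theta D_h\rho\|_{(0,T)}\le C_\theta h$. Proposition \ref{p1}(c), applied to $\theta D_hp$, then bounds this function by $C_\theta h$ in $L^2(0,T;H^2)$.
\end{proof}

\section{The main results}\label{s3}

Our hypotheses are the following.
\begin{itemize}
\item[(i)] $H(t,x,q)$ is measurable in $(t,x)$, convex and $K$-Lipschitz in $q$, and $|H(t,x,0)|\le K$.
\item[(ii)] $F(t,x,r)\subset\R$ for $r>0$. For each $R>1$, these sets are bounded uniformly in $(t,x)$ and in $r\in[1/R,R]$.
\end{itemize}
A {\it solution} is a quadruple $(\rho,p,u,\eta)$ which satisfies \eqref{mfg}, with $\rho(t)\in\mathcal P$ and $p(T)\in L^\infty$. No initial condition is imposed, so $\rho_0$ may be any probability measure. The terminal cost may depend on $\rho(T)$ in any way.

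Let $(\bar\rho,\bar p,\bar u,\bar\eta)$ be a solution, not necessarily stationary, and set
\[
\mathcal H(t,x,q)=H(t,x,\nabla\bar p+q)-H(t,x,\nabla\bar p)-\bar u\cdot q .
\]
Let $\kappa>0$, and let $\psi$ be nondecreasing on $[0,\infty)$, with $\psi(0)=0$, $\psi>0$ on $(0,\infty)$ and
\begin{equation}\label{log}
\int_0^1|\log\psi(s)|\,ds<\infty .
\end{equation}
Every power satisfies \eqref{log}, and so does $\exp(-s^{-\alpha})$ for $0<\alpha<1$. We assume that one of the two conditions below holds for a.e.\ $(t,x)$ and all $q\in\R^d$, $r>0$, $\eta\in F(t,x,r)$.
\begin{itemize}
\item[(iii)] {\it Corner of $H$:} $\ \mathcal H(t,x,q)\ge\kappa|q|\ $ and $\ (\eta-\bar\eta)(r-\bar\rho)\ge\psi(|r-\bar\rho|)$.
\item[(iii)$'$] {\it Jump of $F$:} $\ \mathcal H(t,x,q)\ge\psi(|q|)\ $ and $\ (\eta-\bar\eta)(r-\bar\rho)\ge\kappa|r-\bar\rho|$.
\end{itemize}

\begin{theorem}\label{t1}
Assume {\rm(i)}, {\rm(ii)} and either {\rm(iii)} or {\rm(iii)$'$}, and let $M\ge\osc\bar p(T)$. There is a number $\tau$, depending only on $d,\nu,K,\kappa,\psi,M$ and the bounds in {\rm(ii)}, with the following property. If $T>2\tau$, then every solution with $\osc p(T)\le M$ satisfies
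\begin{equation}\label{exact}
\rho=\bar\rho,\qquad\nabla p=\nabla\bar p\qquad\mbox{on }[\tau,T-\tau]\times\Td .
\end{equation}
\end{theorem}

\begin{corollary}\label{c1}
Let {\rm(i)}, {\rm(ii)}, {\rm(iii)} hold for all $t>0$, with $\osc\bar p(t)\le M$, and let $F$ be single-valued and strictly increasing in $r$. Consider two solutions with the same regular $\rho_0$, with horizons $T_2\ge T_1>2\tau$, and with any terminal costs of oscillation at most $M$. Then they have the same $\rho$ and the same $\nabla p$ on $(0,T_1-\tau]\times\Td$.
\end{corollary}

The main example of (iii) is the following. Let $m(t,\cdot)\in\mathcal P$ be a {\it static equilibrium}, that is, a density which makes all positions equally costly:
\[
\lambda(t)+H(t,x,0)\in F(t,x,m(t,x)).
\]
Suppose that $m$ solves the Fokker--Planck equation with a drift $\bar u$ such that $H_q(t,x,0)$ contains the ball of radius $\kappa$ about $\bar u(t,x)$. Then $\bar\rho=m$, $\bar p=\int_0^t\lambda$ is a solution with $\mathcal H\ge\kappa|q|$. If $F$ satisfies the second inequality in (iii), every equilibrium of the dynamic game follows the moving static equilibrium exactly, outside the two layers.

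For an example of (iii)$'$, let $H=\sqrt{1+|q|^2}$. Let $F$ be a continuous nondecreasing coupling $F_0(x,r)$ plus a toll $k$ charged where $r>1$, with the jump filled in. If $k>\osc F_0(\cdot,1)$, then (iii)$'$ holds with $\bar\rho=1$, $\nabla\bar p=0$, $\bar u=0$ and a suitable constant $\bar\eta$.

We now determine when the turnpike is exact in the model with pure control constraints.
\begin{itemize}
\item[(iv)] $H(q)=aN(q)$, where $a>0$ and $N$ is the support function of a compact convex set $U$ with $0$ in its interior. The coupling is $F(x,r)+V(x)$, where $F\in C^\infty(\Td\times(0,\infty))$, $F_r>0$ and $V\in C^1$.
\end{itemize}
We say that the {\it exact turnpike property} holds if for every $M$ there is $\tau$ such that \eqref{exact} holds whenever $T>2\tau$ and $\osc p(T)\le M$. Here $(\bar\rho,\bar p)$ is the stationary solution of Proposition \ref{p2}.

There is at most one positive continuous $m=m_V\in\mathcal P$ such that $F(x,m)+V$ is constant, and it belongs to $C^1$. If it exists, we set
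\begin{equation}\label{astar}
a_*(V)=\sup\Big\{\frac{\nu\int\nabla m\cdot\nabla\varphi}{\int m\,N(\nabla\varphi)};\ \varphi\in C^\infty(\Td)\mbox{ nonconstant}\Big\}.
\end{equation}
Otherwise we set $a_*(V)=\infty$. The set $\{\dv(mv);\ v(x)\in aU\}$ is convex and weakly compact in $H^{-1}$. So, by the Hahn--Banach theorem,
\begin{equation}\label{HB}
a\ge a_*(V)\iff\nu\Delta m=\dv(mv)\ \mbox{ for some measurable }v:\Td\to aU .
\end{equation}
For instance, $a_*=0$ if the coupling does not depend on $x$. If $d=1$, $U=[-1,1]$, $F=\log r$ and $V$ is even, then $a_*=\nu|V'|_\infty$.

\begin{theorem}\label{t2}
Assume {\rm(iv)}.
\begin{itemize}
\item[\rm(a)] If $a>a_*(V)$, the exact turnpike property holds, with $\bar\rho=m$ and $\nabla\bar p=0$.
\item[\rm(b)] If $a<a_*(V)$, no solution has $\nabla p=0$ on $I\times\Td$ for a nonempty open interval $I$.
\item[\rm(c)] Fix $a,\nu,U,F$, an integer $k>1+d/2$ and a nondegenerate Gaussian measure on $H^k$. For almost every $V\in H^k$, the exact turnpike property holds if and only if $a>a_*(V)$.

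More precisely, for almost every $V$ with $a\le a_*(V)$ and every $T>0$, there is $\e_0>0$ with the following property. For $0<\e<\e_0$, the solution with $\rho_0=\bar\rho+\e\bar p$ and $p(T)=\bar p+\lambda T$ has $\rho(t)\ne\bar\rho$ for all $t\in[0,T]$.
\end{itemize}
\end{theorem}

We do not decide the exceptional potentials in (c), which include those with $a_*(V)=a$. Our last result says that, above the threshold, the density arrives with nonzero speed.

\begin{theorem}\label{t3}
Assume {\rm(iv)} and $a>a_*(V)$. Let a solution satisfy $\rho=m$ and $\nabla p=0$ on a maximal time interval of positive length, with left endpoint $t_*>0$. Then there are constants $c,C$, depending on the solution, such that for small $s>0$
\begin{equation}\label{rate}
\int_{t_*-s}^{t_*}\big(|\rho-m|_2^2+|\nabla p|_1\big)dt\le Cs^3 .
\end{equation}
If $d\le2$, this integral is also at least $cs^3$. In every dimension,
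\[
\limsup_{s\downarrow0}\,s^{-1}|\rho(t_*-s)-m|_\infty>0 .
\]
\end{theorem}

\begin{remark}\rm
Compactness of the state space matters. On $\R^d$, a stationary density of a bounded drift decays at most exponentially, by Harnack's inequality. A solution with compactly supported $\rho_0$ has Gaussian tails at all times, so the two never coincide.
\end{remark}

\begin{remark}\rm
In contrast with the smooth case \cite{CiP}, even a mild loss of monotonicity destroys the turnpike. Let $d=1$, $H=a|q|$, and let $F(r)$ be continuous and strictly decreasing. On $[0,1/(2n)]$ put
\[
\rho_n=c_ne^{-ax/\nu},\qquad\nu\rho_np_n'=\int_0^x\rho_n\,(F(\rho_n)-\lambda_n)\,dy,
\]
with $\lambda_n$ chosen so that $p_n'(1/(2n))=0$. Then $p_n'<0$ inside this interval. The even $1/n$-periodic extensions, with $c_n$ fixed by $\rho_n\in\mathcal P$, are nonconstant stationary solutions, and $\rho_n\to1$ uniformly.
\end{remark}

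\section{Proof of Theorem \ref{t1}}\label{s4}

Put $\sigma=\rho-\bar\rho$, $w=p-\bar p$ and $\Phi(t)=(\sigma(t),w(t))$. We work on $J=[1,T-1]$. All constants depend only on the quantities listed in the theorem.

For $t\ge1$, Proposition \ref{p1}(a) bounds $\rho$ and $\bar\rho$ from below and in $C^{1/2}(\Td)$. By (ii), $\eta$ and $\bar\eta$ are then bounded for $t\ge1$. We write $H(t,x,\nabla p)=H(t,x,0)+b\cdot\nabla p$ with $|b|\le K$, do the same for $\bar p$, and apply Proposition \ref{p1}(b). This gives
\begin{equation}\label{hold}
\bar\rho(t)\ge c,\qquad\|\sigma(t)\|_{C^{1/2}}+\|\nabla w(t)\|_{C^{1/2}}\le R,\qquad t\in J,
\end{equation}
for some constant $R$. Define
\[
\begin{array}{lll}
X=|\sigma|_\infty,&Y=|\nabla w|_1&\mbox{ under (iii)},\\[1mm]
X=|\nabla w|_\infty,&Y=|\sigma|_1&\mbox{ under (iii)$'$}.
\end{array}
\]
Since $\int\sigma=0$, Poincar\'e's inequality, in $L^1$ or in $L^\infty$, gives in both cases
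\begin{equation}\label{up}
|\Phi|\le C_1XY .
\end{equation}
By \eqref{hold}, the function whose supremum is $X$ is at least $X/2$ on a set of measure at least $cX^{2d}$. Hence \eqref{LL} yields
\begin{equation}\label{low}
\Phi'\ge c\big(Y+X^{2d}\psi(X/2)\big)\qquad\mbox{a.e. on }J .
\end{equation}

Let $s_k=2^{-k}R$. Put $\theta_k=s_k^{2d+1}\psi(s_k/2)$ for $k\ge1$, and $\theta_0=\max\{\theta_1,C_1R^2\}$. Then $\theta_k\downarrow0$ and $|\Phi|\le\theta_0$. We claim that
\begin{equation}\label{band}
\Phi'\ge c\,|\Phi|/s_k\qquad\mbox{a.e. on }J_k=\{t\in J;\ \theta_{k+1}<|\Phi(t)|\le\theta_k\}.
\end{equation}
If $X\le s_k$, then $Y\ge|\Phi|/(C_1s_k)$ by \eqref{up}, and \eqref{low} gives the claim. If $X>s_k$, then $k\ge1$, and \eqref{low} gives $\Phi'\ge c\theta_k/s_k\ge c|\Phi|/s_k$.

As $\Phi$ is continuous and nondecreasing, $J_k$ consists of at most two intervals. By \eqref{band}, each has length at most $Cs_k\log(\theta_k/\theta_{k+1})$. Therefore
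\[
\big|\{t\in J;\ \Phi(t)\ne0\}\big|\le C\sum_{k\ge1}2^{-k}\big(k+|\log\psi(2^{-k}R)|\big)=:\tau_0 .
\]
The series converges by \eqref{log}, because $\psi$ is monotone.

The set $\{\Phi<0\}$ is an initial segment of $J$, and $\{\Phi>0\}$ is a final one. With $\tau=1+\tau_0$, we conclude that $\Phi=0$ on $[\tau,T-\tau]$. By \eqref{low}, $X=Y=0$ a.e.\ on this interval, and \eqref{exact} follows by continuity.\hfill$\Box$

\begin{proof}[Proof of Corollary \ref{c1}]
The function $(\rho_1-\rho_2,p_1-p_2)$ vanishes at $t=0$ and, by Theorem \ref{t1}, at $t=T_1-\tau$. By \eqref{LL} and strict monotonicity, $\rho_1=\rho_2$ in between. Thus $p_1-p_2$ solves a homogeneous linear backward equation with bounded drift. It is constant at $t=T_1-\tau$, hence at all earlier times.
\end{proof}

\section{Proof of Theorem \ref{t2}}\label{s5}

(a) Choose $a'\in(a_*,a)$. By \eqref{HB}, there is $\bar u:\Td\to a'U$ with $\nu\Delta m=\dv(m\bar u)$. Let $\lambda=F(x,m)+V$. Then $(m,\lambda t,\bar u,\lambda)$ is a stationary solution, and
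\begin{equation}\label{gap}
H(q)-\bar u\cdot q\ge(a-a')N(q)\ge\kappa|q| .
\end{equation}
The second inequality in (iii) holds with $\psi(s)=c\min\{s^2,1\}$, so Theorem \ref{t1} applies.

(b) If $\nabla p=0$ on $I\times\Td$, then $F(x,\rho)+V=p_t$ does not depend on $x$. So $m$ exists and $\rho(t)=m$ on $I$. The first equation in \eqref{mfg} and \eqref{HB} give $a\ge a_*$.

(c) We first dispose of the critical potentials.

\begin{lemma}\label{l2}
The set $\Sigma=\{V\in H^k;\ a_*(V)=a\}$ has measure zero.
\end{lemma}

\begin{proof}
By the implicit function theorem, $V\mapsto m_V$ is defined on an open subset of $C^1(\Td)$ and is continuously differentiable with values in $C^1(\Td)$. By \eqref{astar}, $a_*$ is continuous there, so $\Sigma$ is a Borel set.

Let $V_0\in\Sigma$ and $m_0=m_{V_0}$. The derivative of $m_V$ at $V_0$ in the direction $F_r(x,m_0)(m_0-1)$ is $1-m_0$. The Cameron--Martin space of the measure is dense in $H^k$, hence in $C^1$. Choose a vector $\xi$ in it which is close to this direction in $C^1$. For $V$ near $V_0$ and small $s>0$ we then have
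\[
m_{V+s\xi}=(1-s)m_V+sn,
\]
where $n$ is so close to $1$ in $C^1$ that $n\ge\frac12$ and $\nu\nabla n/n\in\frac a2U$.

If $V\in\Sigma$, take $v$ as in \eqref{HB}. The density $m_{V+s\xi}$ is stationary for the drift
\[
\frac{(1-s)m_V\,v+sn\,(\nu\nabla n/n)}{(1-s)m_V+sn},
\]
which takes values in $a'U$ for some $a'<a$. So $V+s\xi\notin\Sigma$.

Thus, in a small ball about $V_0$, the set $\Sigma$ meets each line parallel to $\xi$ at most once. The conditional measures on these lines are nondegenerate Gaussians, so this part of $\Sigma$ is null. Countably many such balls cover $\Sigma$.
\end{proof}

We use the following theorem of Aronszajn and Phelps \cite{Az,Ph}: {\it a Lipschitz map from a separable Hilbert space into a Hilbert space is G\^ateaux differentiable outside a set which is null for every nondegenerate Gaussian measure.} By \eqref{lip}, it applies to $S$ on $H^k$.

In view of (a) and Lemma \ref{l2}, it suffices to prove the last assertion of (c) when $a<a_*(V)$ and $S$ is G\^ateaux differentiable at $V$. That assertion excludes the exact turnpike property, since $\osc p(T)=\osc\bar p$ does not depend on $T$.

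Fix such a $V$, with stationary solution $(\bar\rho,\bar p,\lambda)$ and drift $\bar u$. By (b), $\bar p\ne0$. We set
\[
A\varphi=\nu\Delta\varphi+\bar u\cdot\nabla\varphi,\qquad f=F_r(x,\bar\rho).
\]
All densities below take values in a fixed compact subset of $(0,\infty)$. Hence all difference quotients of $F$ lie between two positive constants.

\medskip\noindent{\it Step 1. The derivative of $S$.} For $\xi\in H^k$ write
\[
S(V+\e\xi)=S(V)+\e(\sigma^\xi_\e,w^\xi_\e,\mu^\xi_\e).
\]
As $\e\downarrow0$, the last triple converges in $L^2\times H^2\times\R$ to a limit $(\sigma^\xi,w^\xi,\mu^\xi)$ which is linear in $\xi$. By \eqref{lip}, this linear map extends continuously to $\xi\in L^2$.

Subtracting the equations, we find
\begin{gather}
\mu_\e^\xi+Aw^\xi_\e+\e h_\e(w_\e^\xi)=f^\xi_\e\sigma^\xi_\e+\xi,\nonumber\\
h_\e(w):=\e^{-2}\big[H(\nabla\bar p+\e\nabla w)-H(\nabla\bar p)-\e\bar u\cdot\nabla w\big]\ge0,\nonumber
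\end{gather}
where the difference quotient $f_\e^\xi$ of $F$ tends to $f$ in measure. By \eqref{LL},
\[
(\sigma_\e^\xi,f_\e^\xi\sigma_\e^\xi+\xi)+\int\bar\rho\,h_\e(w^\xi_\e)\le0 .
\]
So $h_\e(w_\e^\xi)$ is bounded in $L^1$. We let $\e\downarrow0$ and then use density to obtain
\begin{equation}\label{stat}
\mu^\xi+Aw^\xi=f\sigma^\xi+\xi,\qquad(\sigma^\xi,f\sigma^\xi+\xi)\le0,\qquad\xi\in L^2 .
\end{equation}

\medskip\noindent{\it Step 2. A nonzero limit.} Suppose that the assertion is false for some $T$. Then, along a sequence $\e\downarrow0$, there are solutions
\[
\rho_\e=\bar\rho+\e\sigma_\e,\qquad p_\e=\bar p+\lambda t+\e w_\e,\qquad\sigma_\e(0)=\bar p,\quad w_\e(T)=0,
\]
with $\sigma_\e(t_\e)=0$ for some $t_\e\in[0,T]$. The function $(\sigma_\e,w_\e)$ vanishes at $t_\e$ and at $T$, so \eqref{LL} gives $\sigma_\e=0$ on $[t_\e,T]$. Setting $\sigma_\e=w_\e=0$ for $t>T$, we therefore obtain solutions on $(0,\infty)$. They satisfy
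\[
\partial_tw_\e+Aw_\e+\e h_\e(w_\e)=f_\e\sigma_\e ,
\]
where $f_\e$ is a difference quotient of $F$. The left side has the form $\partial_tw_\e+\nu\Delta w_\e+b_\e\cdot\nabla w_\e$ with $b_\e$ uniformly bounded. By \eqref{LL} and Proposition \ref{p1}(c),
\[
c\,\|\sigma_\e\|_{(0,T)}^2+\int_{Q_T}\bar\rho\,h_\e(w_\e)\le-(\bar p,w_\e(0))\le C\|\sigma_\e\|_{(0,T)} .
\]
Hence, along a subsequence, $\sigma_\e\to\sigma$ weakly in $L^2(Q_T)$. Also $w_\e\to w$ weakly in $H^1(0,T;L^2)\cap L^2(0,T;H^2)$ and strongly in $L^2(Q_T)$. Since $f_\e\to f$ in measure and $\e h_\e(w_\e)\to0$ in $L^1(Q_T)$,
\begin{equation}\label{lin}
w_t+Aw=f\sigma\ \mbox{ for }t>0,\qquad\sigma=w=0\ \mbox{ for }t>T .
\end{equation}

We claim that $w\ne0$. Since $H$ is positively homogeneous, the triple $(\bar\rho,(1-\e)\bar p+\lambda t,\bar u)$ satisfies the assumptions of Lemma \ref{l1} with
\[
\eta=F(x,\bar\rho)+V-\e\xi_0,\qquad\xi_0=\nu\Delta\bar p+H(\nabla\bar p).
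\]
Comparing it with $(\rho_\e,p_\e)$, we get $\frac d{dt}(\sigma_\e,w_\e+\bar p)\ge(\xi_0,\sigma_\e)$. Thus
\[
|\bar p|_2^2\le-(\bar p,w_\e(0))-\int_0^T(\xi_0,\sigma_\e)\,dt .
\]
If $w=0$, then $\sigma=0$ by \eqref{lin}, and the right side tends to $0$. This contradicts $\bar p\ne0$.

\medskip\noindent{\it Step 3. The limit solves a linear problem.} Apply \eqref{LL} and \eqref{cacc} to $(\rho_\e,p_\e)$ and its time translate. For $\theta$ with compact support in $(0,\infty)$, this gives
\[
\|\theta D_h\sigma_\e\|_{(0,\infty)}\le C\|\theta'D_hw_\e\|_{(0,\infty)}\le C_\theta h,
\]
uniformly in $\e$. Hence $\sigma_t\in L^2_{\rm loc}(0,\infty;L^2)$. As $\int\sigma_t=0$, Proposition \ref{p1}(d) provides a unique $y\in L^2_{\rm loc}(0,\infty;L^2)$ such that, for a.e.\ $t$,
\begin{equation}\label{y}
\int y=0,\qquad(y,A\varphi)=(\sigma,A\varphi)-(\sigma_t,\varphi)\quad\mbox{for all }\varphi\in H^2 .
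\end{equation}

Next apply \eqref{LL} to $(\rho_\e,p_\e)$ and the stationary solution with potential $V+\e\xi$. We divide by $\e^2$ and test with nonnegative functions of $t$. The left side converges because $w_\e$ converges strongly, and the quadratic term on the right is weakly lower semicontinuous. We obtain
\begin{equation}\label{minty}
\frac d{dt}(\sigma-\sigma^\xi,w-w^\xi)\ge\big(\sigma-\sigma^\xi,\,f(\sigma-\sigma^\xi)-\xi\big).
\end{equation}
Both sides are continuous in $\xi\in L^2$. So, outside one null set of times, \eqref{minty} holds for all $\xi\in L^2$.

By \eqref{stat} and \eqref{lin},
\[
w_t=f(\sigma-\sigma^\xi)-\xi+\mu^\xi-A(w-w^\xi).
\]
Together with \eqref{y}, this turns \eqref{minty} into
\[
\big(y(t)-\sigma^\xi,\,A(w(t)-w^\xi)\big)\le0,\qquad\xi\in L^2 .
\]
Choose $\xi=Aw(t)-fy(t)$. By \eqref{stat}, we then have $A(w(t)-w^\xi)=f(y(t)-\sigma^\xi)+\mu^\xi$. Since $y(t)-\sigma^\xi$ has mean zero, $\int f(y(t)-\sigma^\xi)^2\le0$. We have proved that
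\begin{equation}\label{graph}
y(t)=\sigma^{\xi(t)}\quad\mbox{with}\quad\xi(t)=Aw(t)-fy(t),\qquad\mbox{for a.e. }t>0 .
\end{equation}

\medskip\noindent{\it Step 4. Analyticity in time.} For $\chi\in C_0^\infty(0,1)$ let $\tilde w(t)=\int_0^1\chi(r)w(t+r)\,dr$, and define $\tilde\sigma$ and $\tilde y$ in the same way. Relations \eqref{lin}, \eqref{y} and \eqref{graph} are linear and autonomous, so $(\tilde\sigma,\tilde w,\tilde y)$ satisfies them too.

By \eqref{graph} and the inequality in \eqref{stat}, $(\tilde y,A\tilde w)\le0$. Hence, by \eqref{lin} and \eqref{y},
\[
\frac d{dt}(\tilde\sigma,\tilde w)=(\tilde\sigma,f\tilde\sigma)-(\tilde y,A\tilde w)\ge c\,|\tilde\sigma|_2^2 .
\]
Proposition \ref{p1}(c) and \eqref{cacc} now give, for all $t_0,h>0$,
\[
\|\tilde w_t\|_{(t_0+h,\infty)}\le C\|\tilde\sigma\|_{(t_0+h,\infty)}\le\frac Ch\,\|\tilde w\|_{(t_0,\infty)},
\]
with $C$ independent of $\chi$, $t_0$ and $h$.

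Differentiation in $t$ only replaces $\chi$ by $-\chi'$. So we may iterate this estimate $n$ times with step $h/n$, which yields
\[
\|\partial_t^n\tilde w\|_{(t_0+h,\infty)}\le(Cn/h)^n\,\|\tilde w\|_{(t_0,\infty)} .
\]
Thus $\tilde w:(0,\infty)\to L^2$ is real analytic. It vanishes for $t>T$, hence identically. Since $\chi$ is arbitrary, $w=0$, which contradicts Step 2.\hfill$\Box$

\section{Proof of Theorem \ref{t3}}\label{s6}

Take $\lambda$ and $\bar u$ as in the proof of Theorem \ref{t2}(a). Put $\sigma=\rho-m$ and $w=p-\lambda t-\mathrm{const}$, with the constant chosen so that $w=0$ just after $t_*$. We write $s=t_*-t$ and
\[
\Phi=(\sigma,w),\qquad z=\nu\Delta w+H(\nabla w),\qquad\zeta=F(x,\rho)-F(x,m)=w_t+z .
\]
The last bracket in \eqref{LL} vanishes by homogeneity, and $\int m(\nu\Delta w+\bar u\cdot\nabla w)=0$. Therefore
\begin{equation}\label{phi}
\Phi'=(\sigma,\zeta)+\int m\big(H(\nabla w)-\bar u\cdot\nabla w\big)=(\sigma,\zeta)+(m,z).
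\end{equation}
By \eqref{gap}, $\Phi'$ is comparable with $|\sigma|_2^2+|\nabla w|_1$ near $t_*$. So the integral in \eqref{rate} is comparable with $|\Phi(t)|$. By the maximality of the interval, $\Phi<0$ for $t<t_*$.

\medskip\noindent{\it Lower bounds.} As in Section \ref{s4}, $|\Phi|\le C|\sigma|_\infty|\nabla w|_1$ and $|\sigma|_\infty^{2d+2}\le C|\sigma|_2^2$. Hence $\Phi'\ge c|\Phi|^{(2d+2)/(2d+3)}$, which gives
\begin{equation}\label{poly}
|\Phi|\ge cs^{2d+3}.
\end{equation}
If $d\le2$, the embedding $W^{1,1}\subset L^2$ gives $|\Phi|\le C|\sigma|_2|\nabla w|_1\le C(\Phi')^{3/2}$, and so $|\Phi|\ge cs^3$.

In any dimension, suppose that $|\sigma|_\infty\le\delta s$ for all small $s$. Then $|\Phi|\le C\delta s\,\Phi'$, so that $|\Phi|=O(s^{1/(C\delta)})$. For small $\delta$ this contradicts \eqref{poly}.

\medskip\noindent{\it Upper bound.} Let $B(x,r)=\int_{m(x)}^r\big(F(x,r')-F(x,m(x))\big)dr'$. By Proposition \ref{p2}(c) and the chain rule for convex functions, $z_t=\nu\Delta w_t+u\cdot\nabla w_t$. The Fokker--Planck equation then gives $(\rho,z_t)=(\rho_t,w_t)$. It follows that
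\[
\frac d{dt}\Big[(\rho,z)-\int B(x,\rho)\Big]=(\rho_t,\,z+w_t-\zeta)=0 .
\]
The quantity in brackets is zero just after $t_*$. So \eqref{phi} becomes
\[
\Phi'=(\sigma,\zeta)+\int B(x,\rho)-(\sigma,z).
\]

Let $\beta=1/F_r(x,m)\in C^1$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\beta\,dx)$. By Proposition \ref{p1}(a), $|\sigma|_\infty\le Cs^{1/4}$. Hence, pointwise,
\[
\sigma=\beta\zeta\,(1+O(s^{1/4})),\qquad B(x,\rho)=\tfrac12\beta\zeta^2(1+O(s^{1/4})).
\]
Set $E=\|w_t\|^2+\frac13\|z\|^2$ and $\Gamma=\nu\|\nabla w\|^2$. Using $\zeta=w_t+z$ and integrating by parts, we find
\begin{equation}\label{two}
\Phi'=\big(\tfrac32+O(s^{1/4})\big)E+2\langle w_t,z\rangle,\qquad\Gamma'=-2\langle w_t,z\rangle+O(E^{1/2}\Gamma^{1/2}).
\end{equation}

Define
\[
R(s)=\int_{t_*-s}^{t_*}E\,dt,\qquad\ell(s)=\int_{t_*-s}^{t_*}E^{1/2}\,dt .
\]
Then $\|w\|\le\ell\le(sR)^{1/2}$, and $\Gamma\le CR$ by Gronwall's lemma. We add the two relations in \eqref{two} and integrate up to $t_*$. This gives
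\begin{equation}\label{P}
-(\Phi+\Gamma)=\big(\tfrac32+O(s^{1/4})\big)R .
\end{equation}
In particular $|\Phi|\le CR$, so $R\ge cs^{2d+3}$ by \eqref{poly}.

On the other hand, $\langle z,w\rangle+\Gamma=O(\|w\|\Gamma^{1/2})=O(s^{1/2}R)$, and therefore
\[
\Phi+\Gamma=\langle w_t,w\rangle+O(s^{1/4}E^{1/2}\ell)+O(s^{1/2}R).
\]
Comparison with \eqref{P} gives $R\le\frac23(1+Cs^{1/4})E^{1/2}\ell$ for a.e.\ $s$ in some interval $(0,s_0)$. Since $dR/ds=E$ and $d\ell/ds=E^{1/2}$, this means that
\[
\frac d{ds}\log\ell\le\frac23\,(1+Cs^{1/4})\,\frac d{ds}\log R .
\]
The integral $\int_0^{s_0}s^{1/4}\,d\log R$ is finite, as one sees by integrating by parts and using $R\ge cs^{2d+3}$. Integration from $s$ to $s_0$ therefore yields
\[
R^{2/3}\le C\ell\le C(sR)^{1/2}.
\]
Thus $|\Phi|\le CR\le Cs^3$, which is \eqref{rate}.\hfill$\Box$

\begin{thebibliography}{99}\small

\bibitem{ACDM} F. Andreu, V. Caselles, J.I. D\'{\i}az, J.M. Maz\'on, Some qualitative properties for the total variation flow, {\it J. Funct. Anal.} 188 (2002), 516--547.

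\bibitem{ADS} S.N. Antontsev, J.I. D\'{\i}az, S. Shmarev, {\it Energy Methods for Free Boundary Problems}, Birkh\"auser, 2002.

\bibitem{Ar} D.G. Aronson, Non-negative solutions of linear parabolic equations, {\it Ann. Scuola Norm. Sup. Pisa} 22 (1968), 607--694.

\bibitem{Az} N. Aronszajn, Differentiability of Lipschitzian mappings between Banach spaces, {\it Studia Math.} 57 (1976), 147--190.

\bibitem{B} V. Barbu, Mean field system: the optimal control based approach, arXiv preprint, November 2024.

\bibitem{BH} J.G. Berryman, C.J. Holland, Stability of the separable solution for fast diffusion, {\it Arch. Rational Mech. Anal.} 74 (1980), 379--388.

\bibitem{CLLP} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions, A. Porretta, Long time average of mean field games, {\it Netw. Heterog. Media} 7 (2012), 279--301.

\bibitem{CP} P. Cardaliaguet, A. Porretta, Long time behavior of the master equation in mean field game theory, {\it Anal. PDE} 12 (2019), 1397--1453.

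\bibitem{CiP} M. Cirant, A. Porretta, Long time behaviour and turnpike solutions in mildly non-monotone mean field games, arXiv:2101.09965.

\bibitem{DMS} R. Ducasse, G. Mazanti, F. Santambrogio, Second order local minimal-time mean field games, {\it NoDEA} 29 (2022).

\bibitem{GKM} M. Ghattassi, F. Kong, N. Masmoudi, Local turnpike stability for two-population second-order mean-field game systems, arXiv:2610.17103.

\bibitem{GSZ} M. Gugat, M. Schuster, E. Zuazua, The finite-time turnpike phenomenon for optimal control problems: stabilization by non-smooth tracking terms, in {\it Stabilization of Distributed Parameter Systems: Design Methods and Applications}, Springer, 2021.

\bibitem{HMC} M. Huang, R.P. Malham\'e, P.E. Caines, Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle, {\it Commun. Inf. Syst.} 6 (2006), 221--251.

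\bibitem{Ka} S. Karuturi, Phase transitions in turnpike theory for mean-field games, arXiv:2605.20213.

\bibitem{LSU} O.A. Ladyzhenskaya, V.A. Solonnikov, N.N. Ural'tseva, {\it Linear and Quasilinear Equations of Parabolic Type}, Amer. Math. Soc., 1968.

\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games, {\it Jpn. J. Math.} 2 (2007), 229--260.

\bibitem{M} F. Mignot, Contr\^ole dans les in\'equations variationnelles elliptiques, {\it J. Funct. Anal.} 22 (1976), 130--185.

\bibitem{OS1} Y.A.P. Osborne, I. Smears, Analysis and numerical approximation of stationary second-order mean field game partial differential inclusions, arXiv:2209.00303.

\bibitem{OS2} Y.A.P. Osborne, I. Smears, Regularization of stationary second-order mean field game partial differential inclusions, arXiv:2408.10810.

\bibitem{Ph} R.R. Phelps, Gaussian null sets and differentiability of Lipschitz map on Banach spaces, {\it Pacific J. Math.} 77 (1978), 523--531.

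\bibitem{SS} M. Spence, D. Starrett, Most rapid approach paths in accumulation problems, {\it Internat. Econom. Rev.} 16 (1975), 388--403.

\bibitem{TZ} E. Tr\'elat, E. Zuazua, Turnpike in optimal control and beyond: a survey, arXiv:2503.20342.

\end{thebibliography}

\end{document}
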